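\documentclass[12pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{auxprop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{example}{Example}[subsection]
\newtheorem{remark}{Remark}[subsection]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A sharp weight for mixed estimators]{A Sharp Weight for Mixed Estimators of Convexly Restricted Parameters of an Elliptical Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

We consider an elliptical location model with a known scatter matrix, whose location vector $\theta\in\R^k$ lies in a given closed convex set. A mixed estimator moves the observation a fraction $\lambda$ of the way to its Mahalanobis projection onto this set. We call $\lambda$ safe if, for every linear function of $\theta$, the absolute error of the mixed estimator is stochastically no larger than that of the unrestricted estimator. The rank $r$ of the set is the codimension of its lineality space. For errors with a bounded unimodal density and $r\geq 3$, we prove that $\lambda$ is safe for all convex sets of rank $r$ if and only if $0\leq\lambda\leq 2/(r-1)$. With $k$ in place of $r$, sufficiency holds for every elliptical law, without any density or moment assumption. As $r\to\infty$, the bound is asymptotically sharp even for squared error loss alone. For $k\geq4$ parameters under any partial order, the weight $2/(k-2)$ is therefore safe in every unimodal elliptical model, whatever the correlations. For the simple order with arbitrary correlations, this weight is within a factor $\pi$ of the best possible.
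\\~\\ \textbf{Keywords:} Component-wise estimation; Convex restriction; Elliptical distribution; Isotonic regression; Mixed estimators; Restricted MLE; Universal domination.

\section{\textbf{Introduction}}

Let $X=(X_1,\ldots,X_k)'$ be an observation from the elliptical location model
\begin{equation}\label{eq:model}
X=\theta+\Sigma^{1/2}Z,\qquad \theta\in\R^k,
\end{equation}
where $\Sigma$ is a known positive definite matrix and the law of $Z$ is invariant under orthogonal transformations. We call the model \emph{unimodal} if $Z$ has a Lebesgue density that is a non-increasing function of $\|z\|$. The multivariate normal and $t$ models are unimodal.

Consider estimation of a component of $\theta$, or more generally of a linear function $a'\theta$, under a loss
\begin{equation}\label{eq:loss}
L(\theta,\delta)=W(|\delta-a'\theta|),\qquad W:[0,\infty)\to[0,\infty)\ \text{non-decreasing}.
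\end{equation}
The usual estimator is $a'X$. When second moments exist, it is the best location equivariant estimator (BLEE) under the squared error loss (SEL).

Suppose that $\theta$ is known to lie in a non-empty closed convex set $\Theta_0$, such as the cone $\{\theta_1\leq\cdots\leq\theta_k\}$. The standard way to use this information is to replace $X$ by
\[
\hat\theta=\operatorname*{arg\,min}_{y\in\Theta_0}\,(X-y)'\Sigma^{-1}(X-y).
\]
Under normality, $\hat\theta$ is the restricted maximum likelihood estimator (RMLE). For an order restriction and a diagonal $\Sigma$, it is a weighted isotonic regression of $X$. We study the \emph{mixed estimators}
\begin{equation}\label{eq:mixed}
\delta_\lambda=(1-\lambda)X+\lambda\hat\theta,\qquad -\infty<\lambda<\infty .
\end{equation}
For $k=2$ and $\theta_1\leq\theta_2$, the components of $\delta_\lambda$ belong to the classes of isotonic regression, or mixed, estimators of \citet{GM22}; see Example \ref{ex:two}. Under the SEL and certain monotonicity conditions, those authors find weights that improve on the BLEE of a component in bivariate models with possibly dependent marginals. Our question is which weights do so when there are more parameters and more restrictions.

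Mixed estimators of two ordered parameters go back to \citet{Katz}, and were studied further by \citet{KS}. For larger $k$, component-wise comparisons have mostly concerned the full projection $\lambda=1$. For simply ordered means of independent normal variables, \citet{Lee81} proved that it lowers the mean squared error of each component. \citet{Kelly} obtained the same conclusion for all the losses \eqref{eq:loss}, and \citet{HP} extended it to elliptical models with a diagonal scatter matrix. For general covariance matrices, positive results are known when the restriction is low dimensional. \citet{RS} treated one or two linear inequalities, \citet{CFS} treated two ordered normal means, and \citet{IM} proved a concentration inequality for normal errors and every closed convex set in the plane.

In higher dimensions the projection can do harm. \citet{Lee88} found this for the control mean under a tree order. \citet{SC} showed that the RMLE of five or more non-negative normal means fails to improve some linear functions, and \citet{FRS} studied the same loss of efficiency for circular cones. The difficulty reappears in the recent work of \citet{FK} on the choice of a projection metric. We are not aware of earlier work that determines how much of the projection can always be retained.

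In this paper we determine that amount. The \emph{rank} of $\Theta_0$ is
\[
r=k-\dim\{v\in\R^k:\ \Theta_0+sv=\Theta_0\ \text{for all } s\in\R\}.
\]
For a polyhedron it is the rank of the constraint matrix, and for the simple order it is $k-1$. Suppose that the model is unimodal with a bounded density, and let $3\leq r\leq k$. We prove that $a'\delta_\lambda$ dominates $a'X$ for every $a$, every loss \eqref{eq:loss} and every $\Theta_0$ of rank $r$ if, and only if,
\begin{equation}\label{eq:main}
0\leq\lambda\leq\frac{2}{r-1}.
\end{equation}
The range depends neither on $\Sigma$ nor on the density. It contains the full projection at $r=3$, and it provides dominating estimators at every higher rank, where the full projection may fail. The proof works on one meridian of one sphere at a time. On a meridian, the projection onto an arbitrary convex set can be compared with the projection onto a hyperplane through the true parameter.

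Section 2 collects notation and two elementary inequalities. Section 3.1 proves that the weights \eqref{eq:main} give domination, and Section 3.2 proves that no other weights do so for all $\Theta_0$. Section 4 deals with order restricted location and scale parameters.

\section{\textbf{Notation, Definitions and Some Auxiliary Results}}

We use the following notation.
\begin{itemize}
\item[$\ast$] $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm.
\item[$\ast$] For a closed convex set $K$, $\Pi_Kx$ is the point of $K$ nearest to $x$, and $D(x)=x-\Pi_Kx$.
\item[$\ast$] $\lambda_d=2/(d-1)$ for $d\geq3$, and $\lambda_d=1$ for $d\leq 2$.
\end{itemize}
Domination is meant in the non-strict sense unless stated otherwise.

\begin{definition}
A weight $\lambda$ is \emph{safe} for $\Theta_0$ if
\begin{equation}\label{eq:safe}
P_\theta\big(|a'(\delta_\lambda-\theta)|\leq t\big)\geq P_\theta\big(|a'(X-\theta)|\leq t\big)
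\end{equation}
for all $\theta\in\Theta_0$, $a\in\R^k$ and $t>0$.
\end{definition}

Equivalently, for every $a$, the estimator $a'\delta_\lambda$ dominates $a'X$ under all the losses \eqref{eq:loss}. This is universal domination in the sense of \citet{Hwang}. We shall need four standard facts.

\medskip\noindent\textbf{P1.} The map $\Pi_K$ is continuous, and $\ip{D(x)}{y-\Pi_Kx}\leq0$ for all $y\in K$. If $0\in K$, it follows that $\|D(x)\|^2\leq\ip{x}{D(x)}$ and $\|\Pi_Kx\|\leq\|x\|$.

\medskip\noindent\textbf{P2.} The inequality $\|v\|^2\leq\ip{u}{v}$ is the same as $\|v-u/2\|\leq\|u\|/2$. For a unit vector $e$, it implies $\ip{e}{v}\leq(\ip{e}{u}+\|u\|)/2$.

\medskip\noindent\textbf{P3.} Let $e$ be a unit vector in $\R^d$, $d\geq2$. A uniformly distributed unit vector can be written as $\omega\cos\varphi+e\sin\varphi$, where $\omega$ is a unit vector orthogonal to $e$, and the latitude $\varphi$ is independent of $\omega$ with density proportional to $\cos^{d-2}\varphi$ on $[-\pi/2,\pi/2]$.

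\medskip\noindent\textbf{P4.} If $Y$ has a density that is a non-increasing function of $\|y\|$, then $P(|u+\ip{b}{Y}|\leq t)$ is a non-increasing function of $|u|$, for every $b$ and $t$ \citep{And}.

\medskip
The first proposition is an elementary analogue, for a uniform variable, of Bonami's two-point inequality.

\begin{auxprop}\label{prop:moment}
Let $j\geq1$ be an integer, let $\kappa=(j+1)/2$, and let $U$ be uniform on $[-1,1]$. Then, for $p\geq q\geq0$,
\[
E(p+qU)^{j-1}\leq(p^2+\kappa q^2)^{\kappa-1}.
\]
\end{auxprop}

\begin{proof}
Both sides equal $1$ when $j=1$. For $j\geq2$, let $2m$ be the even member of $\{j-1,j\}$. For $0\leq i\leq m$,
\[
\frac{1}{2i+1}\binom{2m}{2i}=\binom{m}{i}\prod_{l=1}^{i}\frac{2m-2l+1}{2l+1}\leq\binom mi\kappa^i .
\]
The binomial theorem gives $E(p+qU)^{2m}\leq(p^2+\kappa q^2)^m$. Since $j-1\leq2m$, the assertion follows from Lyapunov's inequality.
\end{proof}

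The second proposition compares an interval of latitudes centred at $\gamma$ with one centred at the equator. For $j$ and $\kappa$ as above, put
\begin{equation}\label{eq:F}
F(t)=\int_0^t(1-u^2)^{\kappa-1}du=\int_0^{\arcsin t}\cos^j\varphi\,d\varphi,\qquad 0\leq t\leq1 .
\end{equation}

\begin{auxprop}\label{prop:arc}
Let $\gamma\geq0$ and $\xi>0$ satisfy $\gamma+\xi\leq\pi/2$ and $\kappa\sin^2\gamma\leq1$. Then
\[
\int_{\gamma-\xi}^{\gamma+\xi}\cos^j\varphi\,d\varphi\geq2F\big(B(\gamma)\sin\xi\big),\qquad\text{where }\ B(\gamma)=\frac{1-\kappa\sin^2\gamma}{\cos\gamma}.
\]
\end{auxprop}

\begin{proof}
Fix $\xi$. The two sides agree at $\gamma=0$, so it is enough to compare their derivatives in $\gamma$. Put $p=\cos\gamma\cos\xi$ and $q=\sin\gamma\sin\xi$, so that $p\geq q\geq0$. By Proposition \ref{prop:moment}, the derivative of the left side is
\[
(p-q)^j-(p+q)^j=-2jq\,E(p+qU)^{j-1}\geq-2jq\,(p^2+\kappa q^2)^{\kappa-1}.
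\]
Since $B=\kappa\cos\gamma-(\kappa-1)/\cos\gamma$ and $\kappa\geq1$, we have
\[
-B'=\Big(\kappa+\frac{\kappa-1}{\cos^2\gamma}\Big)\sin\gamma\geq j\sin\gamma .
\]
Also $0\leq B\leq\cos\gamma$, whence $B^2\leq B\cos\gamma=1-\kappa\sin^2\gamma$ and $1-B^2\sin^2\xi\geq p^2+\kappa q^2$. Thus the derivative of the right side is
\[
2B'\sin\xi\,(1-B^2\sin^2\xi)^{\kappa-1}\leq-2jq\,(p^2+\kappa q^2)^{\kappa-1}.\qedhere
\]
\end{proof}

\section{\textbf{Mixed Estimators For Estimation of Linear Functions Under a Convex Restriction}}

Fix $\theta\in\Theta_0$ and $a\in\R^k$. Put $K=\Sigma^{-1/2}(\Theta_0-\theta)$ and $b=\Sigma^{1/2}a$. Then $K$ is a closed convex set of the same rank as $\Theta_0$, it contains $0$, and
\begin{equation}\label{eq:canon}
a'(\delta_\lambda-\theta)=\ip{b}{Z-\lambda D(Z)},\qquad a'(X-\theta)=\ip{b}{Z}.
\end{equation}
We work with this canonical form.

\subsection{\textbf{Weights That Are Safe For Every Convex Restriction}}
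\mbox{}\medskip

Let $K$ be a closed convex set containing $0$, and let $e$ and $\omega$ be orthogonal unit vectors. Along the meridian
\[
x(\varphi)=\omega\cos\varphi+e\sin\varphi,\qquad-\pi/2\leq\varphi\leq\pi/2,
\]
define $g(\varphi)=\ip{e}{D(x(\varphi))}$. By P1 and P2,
\begin{equation}\label{eq:ball}
\|2D(x(\varphi))-x(\varphi)\|\leq1,\qquad\text{and so}\qquad|2g(\varphi)-\sin\varphi|\leq1 .
\end{equation}
If $K$ is the hyperplane orthogonal to $x(\beta)$, then $g$ becomes
\begin{equation}\label{eq:gbeta}
g_\beta(\varphi)=\sin\beta\cos(\varphi-\beta)=\tfrac12\{\sin\varphi+\sin(2\beta-\varphi)\}.
\end{equation}
The following lemma is the main step. It matches $K$ with such a hyperplane at one latitude, and compares the two at a higher latitude. The residuals $D(x(\varphi))$ need not lie in the plane of the meridian.

\begin{lemma}\label{lem:compare}
Let $-\pi/2<\varphi_1<\varphi_2\leq\pi/2$ and suppose that $g(\varphi_1)>0$. Define
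\begin{equation}\label{eq:beta}
\beta=\tfrac12\big\{\varphi_1+\arcsin\big(2g(\varphi_1)-\sin\varphi_1\big)\big\}.
\end{equation}
\textbf{(a)} We have $0<\beta<\pi/2$, $|2\beta-\varphi_1|\leq\pi/2$ and $g(\varphi_1)=g_\beta(\varphi_1)$.

\noindent\textbf{(b)} If $\gamma=(\varphi_1+\varphi_2)/2$ lies in $[0,2\beta]$, then $g(\varphi_2)\geq g_\beta(\varphi_2)$.
\end{lemma}

\begin{proof}
\textbf{(a)} The arcsine is defined because of \eqref{eq:ball}. It is at most $\pi/2$, and it exceeds $-\varphi_1$ because $g(\varphi_1)>0$. The assertions now follow from \eqref{eq:gbeta} and \eqref{eq:beta}.

\noindent\textbf{(b)} Write $x_i=x(\varphi_i)$ and $D_i=D(x_i)$. With $\ell=\|x_2-x_1\|$,
\[
\Delta=x_2-x_1=\ell\,(-\omega\sin\gamma+e\cos\gamma).
\]
Let $\sigma=\cos(\varphi_1-\beta)=g(\varphi_1)/\sin\beta>0$. The residual of $x_1$ from the hyperplane is
\[
D^*=\sigma x(\beta)=\tfrac12\{x_1+x(2\beta-\varphi_1)\}.
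\]
Thus $D^*$ lies on the boundary of the ball with centre $x_1/2$ and radius $1/2$. The vector $D_1$ lies in this ball and has the same $e$-coordinate as $D^*$. As $\cos(2\beta-\varphi_1)\geq0$, we obtain
\begin{equation}\label{eq:coords}
\ip{e}{D_1}=\ip{e}{D^*},\qquad\ip{\omega}{D_1}\leq\ip{\omega}{D^*},\qquad\|D^*\|^2=\ip{x_1}{D^*}.
\end{equation}
Now define
\[
\mu=\frac{\ell\sin(2\beta-\gamma)}{\sigma\cos\beta}\geq0,\qquad u=\Delta-\mu D_1,\qquad u^*=\Delta-\mu D^* .
\]

Let $v=\Pi_Kx_2-\Pi_Kx_1=\Delta-D_2+D_1$. By P1, $\ip{D_1}{v}\leq0\leq\ip{D_2}{v}$. Hence $\|v\|^2\leq\ip{\Delta}{v}\leq\ip{u}{v}$, and P2 gives
\begin{equation}\label{eq:v}
\ip{e}{v}\leq\tfrac12(\ip{e}{u}+\|u\|).
\end{equation}

We next replace $u$ by $u^*$. Clearly $\ip{e}{u}=\ip{e}{u^*}$. The vector $\mu^2x_1-2\mu\Delta$ lies in the span of $\omega$ and $e$, and its $\omega$-coordinate is $\mu^2\cos\varphi_1+2\mu\ell\sin\gamma\geq0$. Using $\|D_1\|^2\leq\ip{x_1}{D_1}$ and then \eqref{eq:coords}, we get
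\begin{equation}\label{eq:u}
\|u\|^2\leq\ell^2+\ip{\mu^2x_1-2\mu\Delta}{D_1}\leq\ell^2+\ip{\mu^2x_1-2\mu\Delta}{D^*}=\|u^*\|^2 .
\end{equation}

The identities
\begin{align*}
\sin\gamma+\sin(2\beta-\gamma)&=2\sin\beta\cos(\beta-\gamma),\\
\cos\gamma\cos\beta-\sin(2\beta-\gamma)\sin\beta&=\cos2\beta\cos(\beta-\gamma)
\end{align*}
show that
\[
u^*=\frac{\ell\cos(\beta-\gamma)}{\cos\beta}\,(-\omega\sin2\beta+e\cos2\beta).
\]
The scalar factor is positive, since $\beta$ and $\gamma$ lie in $[0,\pi/2)$. By \eqref{eq:v} and \eqref{eq:u}, $\ip{e}{v}\leq\ell\cos\beta\cos(\beta-\gamma)$. Consequently
\begin{align*}
g(\varphi_2)-g(\varphi_1)=\ip{e}{\Delta-v}&\geq\ell\{\cos\gamma-\cos\beta\cos(\beta-\gamma)\}\\
&=\ell\sin\beta\sin(\beta-\gamma)=\sin\beta\,\ip{x(\beta)}{\Delta}=g_\beta(\varphi_2)-g_\beta(\varphi_1).
\end{align*}
Together with (a), this proves (b).
\end{proof}

On the meridian, the error of the mixed estimator in the direction $e$ is
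\[
h(\varphi)=\sin\varphi-\lambda g(\varphi).
\]
For the hyperplane it is
\begin{equation}\label{eq:hbeta}
h_\beta(\varphi)=\sin\varphi-\lambda g_\beta(\varphi)=A\sin(\varphi-\gamma_0).
\end{equation}
Here, provided that $\lambda\sin^2\beta<1$, the numbers $A>0$ and $\gamma_0\in(-\pi/2,\pi/2)$ are given by
\begin{equation}\label{eq:A}
A\cos\gamma_0=1-\lambda\sin^2\beta,\qquad A\sin\gamma_0=\lambda\sin\beta\cos\beta,\qquad A^2=1-\lambda(2-\lambda)\sin^2\beta .
\end{equation}

\begin{lemma}\label{lem:meridian}
Let $j\geq1$ be an integer, $\kappa=(j+1)/2$, $0\leq\lambda\leq1/\kappa$ and $0<t<1$. There is an interval $[\varphi_1,\varphi_2]\subseteq[-\pi/2,\pi/2]$ on which $|h|\leq t$ and for which
\begin{equation}\label{eq:goal}
\int_{\varphi_1}^{\varphi_2}\cos^j\varphi\,d\varphi\geq2F(t).
\end{equation}
\end{lemma}

\begin{proof}
The function $h$ is continuous. Since $0\leq\lambda\leq1$, \eqref{eq:ball} gives $h(-\pi/2)\leq0\leq h(\pi/2)$. Let $\varphi_1$ be the last point at which $h\leq-t$, or $-\pi/2$ if there is none. Let $\varphi_2$ be the first point after $\varphi_1$ at which $h\geq t$, or $\pi/2$ if there is none. Then $\varphi_1<\varphi_2$, $|h|\leq t$ on $[\varphi_1,\varphi_2]$, and
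\begin{equation}\label{eq:ends}
h(\varphi_1)=-t\ \text{ or }\ \varphi_1=-\pi/2;\qquad h(\varphi_2)=t\ \text{ or }\ \varphi_2=\pi/2 .
\end{equation}
We show that \eqref{eq:goal} holds for any $\varphi_1<\varphi_2$ satisfying \eqref{eq:ends}. Replacing $e$ by $-e$ changes $h(\varphi)$ into $-h(-\varphi)$, so we may assume that $\varphi_1+\varphi_2\geq0$.

If $\sin\varphi_1\leq-t$, the interval contains $[-\arcsin t,\arcsin t]$ and we are done. Assume therefore that $\sin\varphi_1>-t$. Then $h(\varphi_1)=-t$, and
\begin{equation}\label{eq:pos}
\lambda g(\varphi_1)=\sin\varphi_1+t>0 .
\end{equation}

\medskip\noindent\textbf{Case I:} $\varphi_2=\pi/2$.

By \eqref{eq:ball} and \eqref{eq:pos}, $1-t<1+\sin\varphi_1\leq(1-t)/(1-\lambda/2)$. Let
\[
Q(y)=\int_0^y\{u(2-u)\}^{\kappa-1}du=y^\kappa\int_0^1\{u(2-yu)\}^{\kappa-1}du,\qquad0<y\leq2 .
\]
Then $Q(y)/y^\kappa$ is non-increasing. Bernoulli's inequality gives $(1-\lambda/2)^\kappa\geq1-\kappa\lambda/2\geq1/2$. Hence
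\[
\int_{-\pi/2}^{\varphi_1}\cos^j\varphi\,d\varphi=Q(1+\sin\varphi_1)\leq2Q(1-t)=\int_{|\sin\varphi|>t}\cos^j\varphi\,d\varphi .
\]
Taking complements in $[-\pi/2,\pi/2]$ gives \eqref{eq:goal}.

\medskip\noindent\textbf{Case II:} $\varphi_2<\pi/2$, so that $h(\varphi_2)=t$.

Define $\beta$ by \eqref{eq:beta}, and $A$ and $\gamma_0$ by \eqref{eq:A}. Since $0<\lambda\leq1$, we have $0<\tan\gamma_0\leq\tan\beta$ and $A\geq\cos\beta$. Thus $0<\gamma_0\leq\beta$ and $\sin\gamma_0\leq\lambda\sin\beta$. It follows that
\[
0<A\cos\gamma_0=1-\lambda\sin^2\beta\leq1-\lambda^{-1}\sin^2\gamma_0\leq1-\kappa\sin^2\gamma_0 .
\]
In the notation of Proposition \ref{prop:arc}, this says that $\kappa\sin^2\gamma_0<1$ and $A\leq B(\gamma_0)$.

Put $\xi=\gamma_0-\varphi_1$. By Lemma \ref{lem:compare} (a), $-\pi/2<\xi\leq2\beta-\varphi_1\leq\pi/2$ and $A\sin\xi=-h_\beta(\varphi_1)=t$. Hence $0<\xi\leq\pi/2$.

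We claim that $\varphi_2\geq\gamma_0+\xi$. Otherwise $0\leq(\varphi_1+\varphi_2)/2<\gamma_0\leq2\beta$ and $|\varphi_2-\gamma_0|<\xi$, and Lemma \ref{lem:compare} (b) gives the contradiction
\[
t=h(\varphi_2)\leq h_\beta(\varphi_2)=A\sin(\varphi_2-\gamma_0)<A\sin\xi=t .
\]
Thus $[\varphi_1,\varphi_2]$ contains $[\gamma_0-\xi,\gamma_0+\xi]$, and in particular $\gamma_0+\xi\leq\pi/2$. By Proposition \ref{prop:arc}, the left side of \eqref{eq:goal} is at least $2F(B(\gamma_0)\sin\xi)\geq2F(A\sin\xi)=2F(t)$.
\end{proof}

We can now prove the domination theorem.

\begin{theorem}\label{thm:safe}
Consider the model \eqref{eq:model}, and let $\Theta_0$ be a non-empty closed convex set of rank $r$.

\noindent\textbf{(a)} Every $\lambda\in[0,\lambda_k]$ is safe for $\Theta_0$.

\noindent\textbf{(b)} If the model is unimodal, every $\lambda\in[0,\lambda_r]$ is safe for $\Theta_0$.
\end{theorem}

\begin{proof}
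\textbf{(a)} We use \eqref{eq:canon}, and may take $b$ to be a unit vector $e$. Both errors vanish when $Z=0$. After conditioning on $\|Z\|$ and rescaling $K$ and $t$, we may assume that $Z$ is uniform on the unit sphere. Since $0\leq\lambda\leq1$, P1 gives $\|Z-\lambda D(Z)\|\leq1$. This settles the cases $k=1$ and $t\geq1$.

Let $k\geq2$ and $0<t<1$, and condition also on $\omega$, as in P3. The two errors are then $h(\varphi)$ and $\sin\varphi$. If $k\geq3$, apply Lemma \ref{lem:meridian} with $j=k-2$, for which $1/\kappa=\lambda_k$. By \eqref{eq:F} and \eqref{eq:goal},
\[
P(|h(\varphi)|\leq t\mid\omega)\geq P(|\sin\varphi|\leq t).
\]
If $k=2$, the latitude is uniform. The lemma with $j=1$ gives
\[
2t\leq\sin\varphi_2-\sin\varphi_1\leq2\sin\{(\varphi_2-\varphi_1)/2\},
\]
so that $\varphi_2-\varphi_1\geq2\arcsin t$, and the same conclusion holds. Averaging over $\omega$ proves (a).

\noindent\textbf{(b)} The case $r=0$ is trivial, and the case $r=k$ is (a). Otherwise there is an $r$-dimensional subspace $V$ such that $K=(K\cap V)+V^\perp$. Write $Z=Y_1+Y_2$ and $b=b_1+b_2$, with $Y_1,b_1\in V$ and $Y_2,b_2\in V^\perp$. Then $D(Z)=Y_1-\Pi_{K\cap V}Y_1$, and
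\[
a'(\delta_\lambda-\theta)=T_\lambda+\ip{b_2}{Y_2},\qquad\text{where }\ T_\lambda=\ip{b_1}{Y_1-\lambda D(Y_1)}.
\]
Condition on $\|Y_1\|$. Then $Y_1$ is uniform on a sphere of $V$, it is independent of $Y_2$, and the density of $Y_2$ is a non-increasing function of the norm. By (a) in dimension $r$, $|T_\lambda|$ is stochastically no larger than $|T_0|$. By P4, the conditional probability $\psi(u)$ of the event $\{|u+\ip{b_2}{Y_2}|\leq t\}$ is a non-increasing function of $|u|$. Hence $E\psi(T_\lambda)\geq E\psi(T_0)$ conditionally, and averaging gives \eqref{eq:safe}.
\end{proof}

Under the SEL, the theorem also bounds the gain and compares mixed estimators with one another. Below, $\succeq$ is the non-negative definite order.

\begin{corollary}\label{cor:mse}
Suppose that $E\|Z\|^2<\infty$. Let $d=r$ if the model is unimodal, and $d=k$ otherwise. For $\theta\in\Theta_0$, put
\[
M(\lambda)=E_\theta[(\delta_\lambda-\theta)(\delta_\lambda-\theta)'],\qquad N=E_\theta[(X-\hat\theta)(X-\hat\theta)'].
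\]
Then, for all real $\nu<\lambda$,
\[
M(\nu)-M(\lambda)\succeq(\lambda-\nu)(\lambda_d-\lambda-\nu)\,N .
\]
\end{corollary}

\begin{proof}
For each $a$ there is a constant $c_1$ such that $a'M(\lambda)a=a'M(0)a-2\lambda c_1+\lambda^2c_2$, where $c_2=a'Na$. Theorem \ref{thm:safe} at the weight $\lambda_d$ gives $2c_1\geq\lambda_dc_2$. Finally, $a'\{M(\nu)-M(\lambda)\}a=(\lambda-\nu)\{2c_1-(\lambda+\nu)c_2\}$.
\end{proof}

Taking $\nu=0$, we see that each weight in $(0,\lambda_d)$ strictly lowers the mean squared error for $a'\theta$ whenever $P_\theta(a'\hat\theta\neq a'X)>0$. Moreover, every weight below $\lambda_d/2$ is dominated by $\lambda_d/2$ under all quadratic losses.

\subsection{\textbf{Sharpness of the Weight $2/(r-1)$}}
\mbox{}\medskip

The examples in this subsection are circular cones, with the linear function taken along the axis, as in the study of the full projection by \citet{FRS}. Fix $3\leq r\leq k$ and $a\neq0$, scaled so that $e=\Sigma^{1/2}a$ is a unit vector. Choose an $r$-dimensional subspace $V$ containing $e$. For $x\in\R^k$, let $z=\ip{e}{x}$, and let $s$ be the length of the projection of $x$ onto $V\cap e^\perp$. For $0<\beta<\pi/2$, the set
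\begin{equation}\label{eq:cone}
\Theta_0=\Sigma^{1/2}\{x:\ z\sin\beta+s\cos\beta\leq0\}
\end{equation}
is a closed convex cone of rank $r$.

\begin{theorem}\label{thm:sharp}
Suppose that $3\leq r\leq k$, $E\|Z\|^{-1}<\infty$ and $\lambda\notin[0,2/(r-1)]$. For every $\Sigma$ and every $a\neq0$, there is a closed convex cone $\Theta_0$ of rank $r$ such that \eqref{eq:safe} fails for some $\theta\in\Theta_0$ and $t>0$.
\end{theorem}

\begin{proof}
Let $A$ and $\gamma_0$ be as in \eqref{eq:A}. As $\beta\to0$, we have $\gamma_0=\lambda\beta+O(\beta^3)$, and so
\[
\Big(\frac{\cos^{r-2}\gamma_0}{A}\Big)^2=1+\lambda\{2-(r-1)\lambda\}\beta^2+O(\beta^4).
\]
The coefficient of $\beta^2$ is negative. Fix a small $\beta>0$ for which $\cos^{r-2}\gamma_0<A$. Take the cone \eqref{eq:cone} and its point $\theta=-(t/\sin\beta)\Sigma^{1/2}e$. Then
\[
K=\{x:\ z\sin\beta+s\cos\beta\leq t\}.
\]

Both errors in \eqref{eq:canon} depend only on the projection $Y$ of $Z$ onto $V$. Write $Y=Rx(\varphi)$ with $R=\|Y\|$, so that $z=R\sin\varphi$ and $s=R\cos\varphi$. By P3, $\varphi$ is independent of $R$ and has density $c\cos^{r-2}\varphi$, for a constant $c$. Also $ER^{-1}<\infty$, because $R/\|Z\|$ is independent of $\|Z\|$ and has an integrable reciprocal when $r\geq2$.

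Let $T=z-\lambda\ip{e}{D(Y)}$ be the error of the mixed estimator. There are three possibilities.
\begin{itemize}
\item[$\ast$] $Y\in K$. Then $T=z$, and $|T|\leq t$ implies $s\leq2t/\cos\beta$.
\item[$\ast$] $Y$ projects onto the vertex $(t/\sin\beta)e$. Then $T=t/\sin\beta+(1-\lambda)\ip{e}{D(Y)}$, where $\ip{e}{D(Y)}\geq\|D(Y)\|\sin\beta$. The event $|T|\leq t$ is impossible if $\lambda\leq1$. If $\lambda>1$, it forces $\|D(Y)\|$ to be at most a constant multiple of $t$.
\item[$\ast$] Otherwise $D(Y)=(z\sin\beta+s\cos\beta-t)\,x(\beta)$, and $T=Rh_\beta(\varphi)+\lambda t\sin\beta$.
\end{itemize}
Hence there is a constant $C$, not depending on $t$, such that
\[
P(|T|\leq t)\leq P(R\leq Ct)+P\big(|Rh_\beta(\varphi)+\lambda t\sin\beta|\leq t\big).
\]
The first term is at most $Ct\,E[R^{-1};R\leq Ct]=o(t)$ as $t\to0$. By \eqref{eq:hbeta}, $h_\beta(\varphi)$ has a density that is continuous near $0$, with value $c\cos^{r-2}\gamma_0/A$ at $0$. Given $R$, the second probability is therefore at most a constant multiple of $t/R$. Dominated convergence yields
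\[
\limsup_{t\to0}\frac{P(|T|\leq t)}{t}\leq2c\,\frac{\cos^{r-2}\gamma_0}{A}\,ER^{-1}<2c\,ER^{-1}=\lim_{t\to0}\frac{P(|z|\leq t)}{t}.
\]
Thus \eqref{eq:safe} fails when $t$ is small.
\end{proof}

A bounded density in dimension $k\geq2$ satisfies $E\|Z\|^{-1}<\infty$. Theorems \ref{thm:safe} (b) and \ref{thm:sharp} therefore give the characterization announced in \eqref{eq:main}.

\begin{corollary}\label{cor:iff}
Suppose that the model \eqref{eq:model} is unimodal with a bounded density, and let $3\leq r\leq k$. A real weight $\lambda$ is safe for every closed convex set of rank $r$ if, and only if, $0\leq\lambda\leq2/(r-1)$.
\end{corollary}

The proof of Theorem \ref{thm:sharp} uses short intervals. The next result shows that, for large $r$, little is gained by asking for domination under the SEL only.

\begin{proposition}\label{prop:sel}
For each $\varepsilon>0$ there is an $r_0$, depending only on $\varepsilon$, with the following property. Let $r_0\leq r\leq k$, $0<E\|Z\|^2<\infty$ and $a\neq0$. Then there is a closed convex cone of rank $r$ for which, at $\theta=0$, the mean squared error of $a'\delta_\lambda$ exceeds that of $a'X$ for all $\lambda\geq(2+\varepsilon)/(r-1)$.
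\end{proposition}

\begin{proof}
Take the cone \eqref{eq:cone}, with $\beta$ chosen so that $2/\cos^2\beta<2+\varepsilon$. At $\theta=0$ both errors are positively homogeneous in $Z$. The ratio of their second moments is thus the same for all spherical laws, and we may take $Z$ to be standard normal. Then $z$ is $N(0,1)$ and $s^2$ is an independent $\chi^2_{r-1}$ variable. We have
\[
G=\ip{e}{D(Z)}=
\begin{cases}
0,& z\leq-s\cot\beta,\\
(z\sin\beta+s\cos\beta)\sin\beta,& -s\cot\beta\leq z\leq s\tan\beta,\\
z,& z\geq s\tan\beta .
\end{cases}
\]
The excess mean squared error is $\lambda^2EG^2-2\lambda E(zG)$. Integration by parts in $z$ gives
\[
E(zG)\leq\sin^2\beta+P(z>s\tan\beta).
\]
Since $G$ is convex in $z$, $E(G\mid s)\geq s\sin\beta\cos\beta$, and hence $EG^2\geq(r-1)\sin^2\beta\cos^2\beta$. As $r\to\infty$, $P(z>s\tan\beta)\to0$. Thus $2E(zG)/EG^2<(2+\varepsilon)/(r-1)$ for all large $r$.
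\end{proof}

\section{\textbf{Mixed Estimators For Component-wise Estimation of Order Restricted Parameters}}

Let $\Theta_0$ now be the cone of vectors that are isotonic for a given partial order on $\{1,\ldots,k\}$.

\subsection{\textbf{Safe Weights Under an Arbitrary Scatter Matrix}}
\mbox{}\medskip

Order cones are polyhedral, so the examples of Section 3.2 do not apply to them. A weight of order $1/k$ is nevertheless needed even for the simple order. This follows by transferring the orthant example of \citet{SC}.

\begin{theorem}\label{thm:order}
Let $k\geq4$.

\noindent\textbf{(a)} In a unimodal model, every $\lambda\in[0,2/(k-2)]$ is safe for every partial order and every $\Sigma$.

\noindent\textbf{(b)} Let $\Theta_0=\{\theta_1\leq\cdots\leq\theta_k\}$, $0<E\|Z\|^2<\infty$ and $\lambda>2\pi/(k-2+\pi)$. There is a $\Sigma$ such that, at $\theta=0$, every component of $\delta_\lambda$ has a larger mean squared error than the corresponding component of $X$.
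\end{theorem}

\begin{proof}
\textbf{(a)} The cone is unchanged by adding a multiple of $(1,\ldots,1)'$. Hence $r\leq k-1$ and $\lambda_r\geq2/(k-2)$. Apply Theorem \ref{thm:safe} (b).

\noindent\textbf{(b)} As in Proposition \ref{prop:sel}, we may take $Z$ to be standard normal. For $m>0$, define an invertible matrix $H$ by
\[
(Hx)_i=x_k+m\sum_{l<k}x_l+\sum_{l<i}x_l,\qquad i=1,\ldots,k .
\]
Let $\Sigma=HH'$, so that we can write $X=HZ$. Since $(Hx)_{i+1}-(Hx)_i=x_i$, we have $H^{-1}\Theta_0=[0,\infty)^{k-1}\times\R$. The $i$th component of $\delta_\lambda$ is therefore
\[
X_i-\lambda\sum_{l<k}w_l\min(Z_l,0),
\]
where $w_l=m+1$ for $l<i$ and $w_l=m$ for $i\leq l<k$. Its mean squared error exceeds that of $X_i$ by
\[
\lambda^2\Big\{\Big(\frac12-\frac1{2\pi}\Big)\|w\|^2+\frac1{2\pi}\Big(\sum_{l<k}w_l\Big)^2\Big\}-\lambda\|w\|^2 .
\]
Divide by $\|w\|^2$ and let $m\to\infty$. For every $i$, the limit is $\lambda^2(k-2+\pi)/(2\pi)-\lambda>0$.
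\end{proof}

\subsection{\textbf{Applications to Location and Scale Parameters}}
\mbox{}\medskip

\begin{example}\label{ex:two}
Let $k=2$ and $\theta_1\leq\theta_2$, and put $\beta_0=(\Sigma_{22}-\Sigma_{12})/(\Sigma_{11}+\Sigma_{22}-2\Sigma_{12})$. When $X_1>X_2$, both components of $\hat\theta$ equal $\beta_0X_1+(1-\beta_0)X_2$. The components of $\delta_\lambda$ are thus the estimators in Examples 3.1.2 and 3.2.2 of \citet{GM22}, with their weight $\alpha$ equal to $1-\lambda(1-\beta_0)$ for $\theta_1$ and to $\lambda\beta_0$ for $\theta_2$. Those examples give domination for $0\leq\lambda\leq1$ under normality and the SEL. By Theorem \ref{thm:safe} (a), it holds for every bivariate elliptical law and every loss \eqref{eq:loss}.
\end{example}

\begin{example}
Let $k\geq4$ and $X\sim N_k(\theta,\sigma^2\Sigma)$, where $\Sigma$ is known, $\sigma$ is unknown, and $\theta$ obeys any partial order. This includes the tree order of \citet{Lee88}. Let $S>0$ be an estimator of $\sigma$ that is independent of $X$, and let $0\leq\lambda\leq2/(k-2)$. The estimator $\delta_\lambda$ does not involve $\sigma$. Conditioning on $S$ in Theorem \ref{thm:order} (a) shows that, for every $a$, every $c>0$ and every $\theta\in\Theta_0$, the interval $a'\delta_\lambda\pm cS$ covers $a'\theta$ at least as often as $a'X\pm cS$. Hence the usual $t$ interval for any component or contrast may be recentred at the mixed estimator without losing its confidence level.
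\end{example}

\begin{example}
Let $k\geq4$, and let $Y_1,\ldots,Y_k$ be positive variables with scale parameters $\eta_1\leq\cdots\leq\eta_k$. Suppose that the variables $X_i=\log Y_i$ follow a unimodal model \eqref{eq:model} with $\theta_i=\log\eta_i$, as correlated lognormal variables do. For $0\leq\lambda\leq2/(k-2)$, the estimator $Y_i^{1-\lambda}\exp(\lambda\hat\theta_i)$ of $\eta_i$ dominates $Y_i$ under every loss $W(|\log(\delta/\eta_i)|)$ with $W$ as in \eqref{eq:loss}.
\end{example}

\begin{remark}
Two questions are not settled here. For the simple order, Theorem \ref{thm:order} locates the largest weight that is safe for all $\Sigma$ only to within a factor $\pi$. Also, our results concern linear functions of $\theta$. They extend by addition to all quadratic losses and to sums of component-wise losses. We do not know whether the weights \eqref{eq:main} also preserve or increase the probability of every centrally symmetric convex set, as the projection does in the planar normal case treated by \citet{IM}.
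\end{remark}

\end{document}
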